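\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\hE}{\widehat{\mathbf{E}}}
\newcommand{\hpr}{\widehat{\mathbf{Pr}}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ws}{\mathbf{w}^{\ast}}

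\title{A Short Proof that Gradient Descent Learns a Single Neuron\\
with Adversarial Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of fitting a neuron $\x\mapsto\sigma(\w\cdot\x)$ to arbitrarily labeled
examples when the best neuron has $L_2^2$-loss $\eps$. Diakonikolas, Kontonis, Tzamos, and Zarifis
showed that gradient descent attains loss $O(\eps)$ under every well-behaved marginal, and in
particular under every isotropic log-concave one. We give a short proof of their results.
\begin{itemize}
\item For sigmoidal activations, approximate stationary points of the regularized loss have loss
$O(\eps)$, and so does the last iterate of gradient descent on $\widetilde O(d/\eps)$ samples. The
assumptions, the algorithm, and its parameters are the original ones.
\item For unbounded activations, such as the ReLU, approximate gradient descent attains loss
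$O(\eps)$ with $\widetilde O(d\log(W/\eps))$ samples, where $W$ bounds the norm of the target.
\end{itemize}
The sigmoidal case is the difficult one. We reduce it to the mass of one rectangle and one planar
integral. These give two inequalities for the gradient, which hold for the sample as well as for the
population, and the rest of the proof is deterministic.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A single neuron is a function $\x\mapsto\sigma(\w\cdot\x)$, where $\sigma:\R\to\R$ is a known monotone
activation. Its square loss is already non-convex in $\w$, so it is a basic test case for
understanding when gradient descent succeeds. We consider it with no assumption on how the labels are
generated.

\begin{definition}[Corrupted Distributions]
For a distribution $D$ on $\R^d\times\R$, let
$F(\w)=\frac12\E_{(\x,y)\sim D}[(\sigma(\w\cdot\x)-y)^2]$. We call $D$ \emph{$(\eps,W)$-corrupted} if
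$\inf_{\|\w\|\le W}F(\w)\le\eps$, and \emph{$\eps$-corrupted} if this holds with $W=\infty$.
\end{definition}

The learner receives $\eps$, $W$, and independent samples from $D$. It must find a vector $\w$ with
$F(\w)=O(\eps)$.

\paragraph{Related Prior Work}
Without assumptions on the marginal of $\x$, this task is hard under cryptographic
assumptions~\cite{DKMR22}. For log-concave marginals, \cite{DGKKS20} solved it for the ReLU and left
the sigmoid open. Diakonikolas, Kontonis, Tzamos, and Zarifis~\cite{DKTZ22} settled that question by
analyzing gradient descent on the regularized loss, and their theorem is our subject. Later,
\cite{WZDD23} handled unbounded activations under weaker distributional assumptions, using a convex
surrogate; that result does not cover sigmoids. The learners of~\cite{GGKS23} cover sigmoids, with
weaker error guarantees. Those of~\cite{ZWDD25,WZDD25} achieve a constant factor for all monotone
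Lipschitz activations, with different algorithms and for Gaussian marginals. To our knowledge, the
original argument has remained the only proof of the sigmoidal theorem. It goes through many cases for
the lengths and relative positions of two weight vectors, which suggests a question:
\begin{center}
\emph{Is there one gradient estimate that covers all of these cases,\\
and that holds directly for the sample?}
\end{center}
We show that there is.

\subsection{Our Results}

\paragraph{Distributional Assumptions}
The classes of distributions and activations below are those of~\cite{DKTZ22}.

\begin{definition}[Well-behaved Distributions]
An isotropic distribution on $\R^d$ is \emph{$(L,R)$-well-behaved} if its projection to each subspace
of dimension at most two has a density $\gamma$ such that $\gamma(\z)\ge L$ for $\|\z\|\le R$, and
$\gamma(\z)\le e^{-L\|\z\|}/L$ for all $\z$. We use the same term for $D$ when its $\x$-marginal has
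this property.
\end{definition}

The original definition asks for the lower bound on a square containing this disc. Isotropic
log-concave distributions are well-behaved with absolute constants $L,R$~\cite{LV07}.

\paragraph{Learning Sigmoidal Activations}
The first class contains the logistic function, $\tanh$, and the ramp.

\begin{definition}[Sigmoidal Activations]
An activation is \emph{$(\tau,\mu,\xi)$-sigmoidal} if
$\tau\ind\{|t|\le1\}\le\sigma'(t)\le\xi e^{-\mu|t|}$ for all $t\in\R$.
\end{definition}

\begin{theorem}[Informal: Sigmoidal Activations, \cite{DKTZ22}]\label{thm:informal}
Let $\sigma$ be sigmoidal, let $D$ be $\eps$-corrupted and well-behaved, and let
$F_\rho(\w)=F(\w)+\frac\rho2\|\w\|^2$ with $\rho=\Theta(\eps^3)$. Every approximate stationary point
of $F_\rho$ has loss $O(\eps)$. With high probability, the same is true of the last iterate of
$\poly(1/\eps)$ gradient steps on the empirical version of $F_\rho$ formed from
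$\widetilde O(d/\eps)$ samples.
\end{theorem}

The formal statements are Theorems~\ref{thm:landscape} and~\ref{thm:gd}. They contain Theorems~3.4
and~5.1 of~\cite{DKTZ22}, including the polynomial dependence on $L,R,\tau,\mu,\xi$.

We keep several ideas of that paper: splitting the gradient into a noiseless part and a noise part,
testing it against $\w$ and against $\w-\bv$ for a target $\bv$ of norm $O(1/\eps)$, bounding the
noiseless part on a rectangle, and weighting the radial direction differently from the others. We use
none of its lemmas. The proof is shortened in four places.
\begin{enumerate}
\item \emph{The noiseless gradient.} The original treats three positions of $\w$ relative to $\bv$,
each in two regimes of $\|\w\|$. We choose the rectangle according to the signs of $\w-\bv$, and use a
norm that is valid at every scale. One case remains.
\item \emph{From parameters to loss.} After rescaling, the norm of a direction is constant along
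lines in that direction. The bound on the noise part then also yields the existence of $\bv$ and the
bound on the loss, which originally needed separate computations.
\item \emph{The regularizer.} In the direction $\w-\bv$ it costs at most $\rho\|\bv\|^2/4=O(\eps)$.
This replaces the separate analyses of three ranges of $\|\w\|$.
\item \emph{Sampling.} We do not prove uniform convergence of gradients. We compare the empirical and
true probabilities of sets cut out by four halfspaces, and repeat the population argument. In
particular, $\sigma'$ need not be continuous. The same sets were used by Chardon, Lerasle, and
Mourtada~\cite[Section~6.1]{CLM24} to bound empirical Hessians in logistic regression from below, in
the spirit of the small-ball method~\cite{KM15}.
\end{enumerate}
Apart from textbook inequalities, the only external tool is the Vapnik--Chervonenkis bound in
Fact~\ref{fact:vc}.

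\paragraph{Learning Unbounded Activations}
For completeness, we also prove the companion result for activations such as the ReLU.

\begin{definition}[Unbounded Activations]
An activation is \emph{$(\alpha,\lambda)$-unbounded} if
$\alpha\ind\{t\ge0\}\le\sigma'(t)\le\lambda$ for all $t\in\R$.
\end{definition}

\begin{theorem}[Informal: Unbounded Activations, cf.~\cite{DKTZ22}]
Let $\sigma$ be unbounded, and let $D$ be $(\eps,W)$-corrupted and well-behaved, with optimal vector
$\ws$. Stationary points of $F$ with $\w\cdot\ws\ge0$ have loss $O(\eps)$. With high probability,
approximate gradient descent reaches loss $O(\eps)$ using $O(\log(2+W/\sqrt\eps))$ iterations and
$\widetilde O(d\log(2+W/\sqrt\eps))$ samples.
\end{theorem}

Here the original landscape argument is already short, and ours is a variant of it. Our gradient
estimator truncates $\x$ instead of $y$, which removes a factor $W^2$ from the original sample bound.
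This material (Sections~\ref{sec:unb} and~\ref{sec:unb-gd}) is independent of the proof of
Theorem~\ref{thm:informal}.

\section{Preliminaries}

\paragraph{Basic Notation}
We write $\|\cdot\|$ for the Euclidean norm and $t_+$ for $\max(t,0)$. Given $\w$, the components of
$\q$ in the span of $\w$ and orthogonal to it are $\q^\parallel$ and $\q^\perp$. We take $d\ge2$; for
$d=1$, omit the second coordinate in each planar computation. As in~\cite{DKTZ22}, $\sigma$ is an
indefinite integral of $\sigma'$, and $\nabla F(\w)$ means
$\E[(\sigma(\w\cdot\x)-y)\sigma'(\w\cdot\x)\x]$. We also follow that paper in normalizing
$L,R,\tau,\mu,\alpha\le1\le\xi,\lambda$ and, by shifting the labels, $\sigma(0)=0$. For sigmoidal
$\sigma$ put
\[
\kappa=L^6R^6\mu^3\tau^4/\xi^2,\qquad M=\xi/\mu,\qquad\text{so that }|\sigma|\le M .
\]

\paragraph{Asymptotic Notation}
From now on $O(\cdot)$ hides only absolute constants, and $\widetilde O(\cdot)$ also hides logarithmic
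factors. We write $X\lesssim Y$ for $X\le\poly(1/\kappa)\,Y$. In the sigmoidal case every $\w$ has
$F(\w)\le2\eps+4M^2$, so the conclusion $F(\w)\lesssim\eps$ is automatic when $\eps\gtrsim1$.
\emph{We therefore assume in that case that $\eps$ is smaller than a suitable fixed power of
$\kappa/2$.} This threshold is chosen after all other constants.

\paragraph{Probability Notation}
The symbols $\E$, $\pr$, and $\|\cdot\|_{L^2}$ refer to $D$. The symbols $\hE$ and $\hpr$ refer to the
empirical distribution of $N$ independent samples.

\begin{fact}[Relative VC Bounds; see {\cite[Section~3]{CGM19}}]\label{fact:vc}
Suppose that a class $\mathcal S$ of sets induces at most $\Pi$ subsets on any $2N$ points, and let
$\nu=4\log(8\Pi/\delta)/N$. With probability at least $1-\delta$, all $S\in\mathcal S$ satisfy
$\pr[S]-\hpr[S]\le(\nu\pr[S])^{1/2}$ and $\hpr[S]-\pr[S]\le(\nu\hpr[S])^{1/2}$. In particular,
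\[
\pr[S]\le2\hpr[S]+\nu\qquad\text{and}\qquad\hpr[S]\le2\pr[S]+\nu .
\]
\end{fact}

\section{The $L_2^2$ Landscape for Sigmoidal Activations}\label{sec:sig}

In this section $\sigma$ is $(\tau,\mu,\xi)$-sigmoidal, $D$ is $\eps$-corrupted and
$(L,R)$-well-behaved, and $\rho=C\eps^3/\kappa^5$, where $C$ is any sufficiently large absolute
constant.

\begin{theorem}[Stationary Points for Sigmoidal Activations]\label{thm:landscape}
Let $\g=\nabla F_\rho(\w)$. Each of the following conditions implies $F(\w)\le\poly(1/\kappa)\,\eps$:
\begin{itemize}
\item $\|\w\|\le2/R$ and $\|\g\|\le\sqrt\eps/5$;
\item $\|\w\|\ge2/R$ and
$\max(\|\w\|^{3/2}\|\g^\parallel\|,\ \|\w\|^{1/2}\|\g^\perp\|)\le\sqrt\eps/5$.
\end{itemize}
\end{theorem}

We measure displacements from $\w$ in a norm that treats $\w$ itself as having length at most one.

\begin{definition}[Local Norm]
For $\w,\q\in\R^d$, let $r_\w=\sqrt{1+\|\w\|^2}$ and
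\begin{equation}\label{eq:norm}
|\q|_\w^2=\min_{t\in\R}\big(t^2+\|\q-t\w\|^2\big)
=\|\q\|^2-\frac{(\w\cdot\q)^2}{r_\w^2}
=\frac{\|\q^\parallel\|^2}{r_\w^2}+\|\q^\perp\|^2 .
\end{equation}
When $\w$ and $\q$ are understood, we abbreviate
\[
r=r_\w,\qquad s=|\q|_\w,\qquad m=\min(1,s),\qquad\theta=\w\cdot\q/r^2 .
\]
\end{definition}

The minimum in~\eqref{eq:norm} is attained at $t=\theta$. Note that $|\theta|\le s\le\|\q\|\le rs$.
Fix the constants
\[
H=\frac1{\mu L^5},\qquad A=\frac{\tau^2LR^4}{2^{10}},\qquad B=C_0M^2H,
\]
where $C_0\ge4$ is a large absolute constant, chosen before $C$. The first lemma supplies a target of
moderate length and bounds the loss around it.

\begin{lemma}[A Short Target]\label{lem:target}
There is a vector $\bv$ with $\|\bv\|\le B/\eps$ whose residual $\zeta=y-\sigma(\bv\cdot\x)$ satisfies
$\E[\zeta^2]\le16\eps$. Moreover, if $\q=\w-\bv$ and $\theta\le1/2$, then $F(\w)\le16\eps+8Bs^2/r$.
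\end{lemma}

Fix this $\bv$. Outside Section~\ref{sec:planar}, we always take $\q=\w-\bv$. The next two
inequalities are the core of the proof.

\begin{proposition}[Gradient of the Unregularized Loss]\label{prop:plain}
For every $\w\in\R^d$,
\begin{equation}\label{eq:tests}
\nabla F(\w)\cdot\q\ \ge\ \frac sr\Big(Am-\sqrt{B\eps r}\Big),
\qquad
|\nabla F(\w)\cdot\w|\ \le\ \frac1r\Big(Bm+\sqrt{B\eps r}\Big).
\end{equation}
\end{proposition}

The first is useful up to radius about $1/\eps$. The second shows that the regularizer dominates
beyond that radius. To make this precise, let
\[
r_0=\frac{A^2}{128B\eps},\qquad
K=\max\Big(\frac{2\sqrt B}{A},\ \frac{\rho B^2}{\eps^3},\ \frac{36}{AR^2}\Big).
\]
Then $K\lesssim1$ and, since $\eps$ is small, $3/R\le r_0\le1/(2\eps)$. Call $\w$ \emph{near} if
\[
\theta\le1/4\qquad\text{and}\qquad s\le K\sqrt{\eps r}.
\]
By Lemma~\ref{lem:target}, every near point has $F(\w)\lesssim\eps$.

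\begin{proposition}[Gradient of the Regularized Loss]\label{prop:reg}
Let $\g=\nabla F_\rho(\w)$. The inequalities~\eqref{eq:tests} at $\w$ imply the following.
\begin{enumerate}
\item If $r\le2r_0$ and $\w$ is not near, then $m\ge\min(1/4,K\sqrt{\eps r})\ge\sqrt{\eps r}$ and
\[
\g\cdot\q\ \ge\ \frac{Asm}{4r}\ \ge\ s\sqrt{\eps/r}\ \ge\ \eps .
\]
\item If $r\ge r_0$, then $\g\cdot\w\ge\sqrt{\eps/r}$.
\end{enumerate}
\end{proposition}

\subsection{Two Planar Estimates and the Proof of Lemma~\ref{lem:target}}\label{sec:planar}

Here $\w$ and $\q$ are arbitrary. Throughout, we write $a=\w\cdot\x$.

\begin{lemma}[A Rectangle and an Integral]\label{lem:planar}
For all $\w,\q$, and all $\bu$ with $\|\bu\|\le1$,
\[
\pr\big[|a|\le1/2,\ |\q\cdot\x|\ge Rs/4\big]\ge\frac{LR^2}{16r},
\qquad
\E\big[e^{-\mu|a|/2}(1+|\bu\cdot\x|)^2\big]=O(H/r).
\]
\end{lemma}

\begin{proof}
In a plane containing $\w$ and $\q$, take orthonormal coordinates with $\w$ on the first axis. Orient
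the axes so that $q_1,q_2\ge0$. The rectangle $\{\z: rz_1,\,z_2\in[R/4,R/2]\}$ has area $R^2/(16r)$
and lies in the disc of radius $R$. On it, $|\w\cdot\z|\le1/2$ and
$\q\cdot\z\ge\frac R4(q_1/r+q_2)\ge Rs/4$. This proves the first bound.

For the second, use a plane containing $\w$ and $\bu$, again with $\w$ on the first axis. We have
$(1+\|\z\|)^2\gamma(\z)=O(L^{-3})e^{-L(|z_1|+|z_2|)/2}$. Integrating this against
$e^{-\mu\|\w\||z_1|/2}$ gives $O(L^{-4})/(L+\mu\|\w\|)$, and $L+\mu\|\w\|\ge L\mu r$.
\end{proof}

All upper bounds will be expressed through the envelope
\[
Z=e^{-\mu|a|/2}(1+|\bu\cdot\x|),\qquad\text{for which }\ \E[Z]+\E[Z^2]=O(H/r)
\]
by Lemma~\ref{lem:planar}. By~\eqref{eq:norm}, we can write $\q=\theta\w+s\bu$ with $\|\bu\|\le1$.
Hence $|\q\cdot\x|\le s(1+|a|)(1+|\bu\cdot\x|)$. Also
$\sigma'(a)(1+|a|)^k=O(\xi/\mu^k)e^{-\mu|a|/2}$ for $k=1,2$. With this choice of $\bu$, therefore,
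\begin{equation}\label{eq:pointwise}
\sigma'(a)|\q\cdot\x|=O(M)sZ,\qquad
\sigma'(a)|a|=O(M)Z,\qquad
\xi\sigma'(a)|a||\q\cdot\x|=O(M^2)sZ .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
The first bound in~\eqref{eq:pointwise} gives
$\|\sigma'(\w\cdot\x)\,\q\cdot\x\|_{L^2}\le\sqrt{B/r_\w}\,|\q|_\w$ for all $\w,\q$. We integrate this
along the segment $\w_t=\w-t\q$, $0\le t\le1$. The quantity
\[
r_{\w_t}^2|\q|_{\w_t}^2=\|\q\|^2+\big(\|\w_t\|^2\|\q\|^2-(\w_t\cdot\q)^2\big)
\]
does not depend on $t$, since the bracket is the squared area of the parallelogram spanned by $\w_t$
and $\q$. By Minkowski's inequality,
\begin{equation}\label{eq:path}
\|\sigma(\w\cdot\x)-\sigma((\w-\q)\cdot\x)\|_{L^2}\le\sqrt B\,rs\int_0^1r_{\w_t}^{-3/2}\,dt .
\end{equation}

Choose $\ws$ with $F(\ws)\le2\eps$, that is, $\|y-\sigma(\ws\cdot\x)\|_{L^2}\le2\sqrt\eps$. Let $\bv$
be its projection onto the ball of radius $B/\eps$. Apply~\eqref{eq:path} with $\w=\ws$ and
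$\q=\ws-\bv$. These vectors are parallel, so $rs=\|\q\|$ and the right side is at most
$\sqrt B\int_{B/\eps}^\infty z^{-3/2}dz=2\sqrt\eps$. Thus $\|\zeta\|_{L^2}\le4\sqrt\eps$.

Now let $\w$ be any vector for which $\q=\w-\bv$ has $\theta\le1/2$. By Cauchy--Schwarz,
$r_{\w_t}\ge(1+\w\cdot\w_t)/r=(1-t\theta)r\ge r/2$. So the right side of~\eqref{eq:path} is at most
$s\sqrt{8B/r}$, and $F(\w)\le\E[\zeta^2]+8Bs^2/r$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:plain}}\label{sec:plain}

We use only the following three properties of the distribution:
\begin{equation}\label{eq:three}
\pr\big[|a|\le\tfrac12,\ |\q\cdot\x|\ge\tfrac{Rs}4\big]\ge\frac{LR^2}{64r},\qquad
\E[Z]=O\Big(\frac Hr\Big),\qquad
\E[|\zeta|Z]=O\Big(\sqrt{\frac{H\eps}r}\Big).
\end{equation}
The first two are in Lemma~\ref{lem:planar}, and the third follows by Cauchy--Schwarz. Put
$b=\bv\cdot\x$, so that $a-b=\q\cdot\x$ and
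\[
\nabla F(\w)=\E[(\sigma(a)-\sigma(b))\sigma'(a)\x]-\E[\zeta\sigma'(a)\x].
\]

\paragraph{The Noise Term}
By~\eqref{eq:pointwise} and~\eqref{eq:three}, its inner products with $\q$ and with $\w$ are at most
$s\sqrt{B\eps/r}$ and $\sqrt{B\eps/r}$ in absolute value, respectively.

\paragraph{The Noiseless Term}
Its inner product with $\q$ is the mean of $(\sigma(a)-\sigma(b))\sigma'(a)(a-b)$, which is nonnegative
by monotonicity. If $|a|\le1/2$, then $\sigma'(a)\ge\tau$ and
$|\sigma(a)-\sigma(b)|\ge\tau\min(|a-b|,1/2)$. On the event in~\eqref{eq:three}, the integrand is thus
at least $\tau^2R^2sm/16$, so its mean is at least $Asm/r$.

For the inner product with $\w$, use $|\sigma(a)-\sigma(b)|\le\min(2M,\xi|\q\cdot\x|)$ and the last two
bounds in~\eqref{eq:pointwise}. They bound its absolute value by $O(M^2)\,m\,\E[Z]\le Bm/r$. \qed

\subsection{Proof of Proposition~\ref{prop:reg}}

Suppose that $r\le2r_0$, that is, $\sqrt{B\eps r}\le A/8$. If $\w$ is not near, then either
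$s\ge\theta>1/4$ or $s>K\sqrt{\eps r}$. Hence
$m\ge\min(1/4,K\sqrt{\eps r})\ge2\sqrt{B\eps r}/A\ge\sqrt{\eps r}$, and~\eqref{eq:tests} gives
\[
\nabla F(\w)\cdot\q\ \ge\ \frac{Asm}{2r}\ \ge\ s\sqrt{B\eps/r}\ \ge\ 2s\sqrt{\eps/r}\ \ge\ 2\eps .
\]
For part 1 it remains to check that $\rho\,\w\cdot\q\ge-Asm/(4r)$. This is clear if $\theta\ge0$.
Otherwise $s>K\sqrt{\eps r}$, and
\[
-\rho\,\w\cdot(\w-\bv)\ \le\ \rho\|\bv\|^2/4\ \le\ K\eps\ \le\ s\sqrt{\eps/r}\ \le\ \frac{Asm}{4r}.
\]

For part 2, note that $B^4/A^6=O(\xi^8\mu^{-12}L^{-26}R^{-24}\tau^{-12})=O(\kappa^{-5})$. So
$\rho r_0^3\ge6B$ when $C$ is large. Let $z=r/r_0\ge1$. Since $\|\w\|^2\ge r^2/2$ and $B\eps r\le z$,
the second inequality in~\eqref{eq:tests} gives
\[
r\,\g\cdot\w\ \ge\ \rho r^3/2-B-\sqrt{B\eps r}\ \ge\ 3Bz^3-B-\sqrt z\ \ge\ \sqrt z\ \ge\ \sqrt{\eps r}.
\]
Dividing by $r$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:landscape}}

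It suffices to show that $\w$ is near. Under the first condition, $r\le3/R\le r_0$. If $\w$ were not
near, Proposition~\ref{prop:reg} would give $m\ge K\sqrt\eps$, because $\eps$ is small. It would then
give $\|\g\|\ge\g\cdot\q/(rs)\ge Am/(4r^2)\ge\sqrt\eps$, a contradiction.

Under the second condition, $r\le2\|\w\|$. So every $\p\ne\mathbf 0$ satisfies
\[
\g\cdot\p\ \le\ \big(r\|\g^\parallel\|+\|\g^\perp\|\big)|\p|_\w
\ \le\ \frac{2^{3/2}+2^{1/2}}5\sqrt{\eps/r}\,|\p|_\w\ <\ \sqrt{\eps/r}\,|\p|_\w .
\]
With $\p=\w$, part 2 of Proposition~\ref{prop:reg} forces $r<r_0$. With $\p=\q$, part 1 then forces
$\w$ to be near. \qed

\section{The $L_2^2$ Landscape for Unbounded Activations}\label{sec:unb}

Let $\sigma$ be $(\alpha,\lambda)$-unbounded, and let $D$ be $(\eps,W)$-corrupted and
$(L,R)$-well-behaved, with $W<\infty$. Fix $\ws$ with $\|\ws\|\le W$ and $F(\ws)\le\eps$. Here and in
Section~\ref{sec:unb-gd}, put $\q=\w-\ws$ and $\beta=\alpha^2LR^4/512$. By isotropy,
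\begin{equation}\label{eq:lip}
\sqrt{2F(\w)}\le\sqrt{2\eps}+\lambda\|\q\| .
\end{equation}

\begin{theorem}[Stationary Points for Unbounded Activations]\label{thm:unb}
Suppose that $\w\cdot(\w+\ws)\ge0$, as is the case if $\w\cdot\ws\ge0$ or $\|\w\|\ge\|\ws\|$. Then
\begin{equation}\label{eq:unb}
\nabla F(\w)\cdot\q\ge\beta\|\q\|^2-\lambda\sqrt{2\eps}\,\|\q\| .
\end{equation}
Consequently, either $F(\w)=O(\lambda^4\eps/\beta^2)$ or
$\nabla F(\w)\cdot\q>2\lambda\sqrt\eps\,\|\q\|$. The former holds whenever
$\|\nabla F(\w)\|\le2\lambda\sqrt\eps$.
\end{theorem}

\begin{proof}
Split the gradient as in Section~\ref{sec:plain}, with $b=\ws\cdot\x$. By Cauchy--Schwarz, the noise
term contributes at most $\lambda\sqrt{2\eps}\|\q\|$ in absolute value.

In a plane containing $\w$ and $\ws$, the hypothesis implies that the wedge $\{a\ge0,\ a+b\ge0\}$
contains a quadrant. Intersect this wedge with the disc of radius $R$, and remove the strip
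$|\q\cdot\x|<R\|\q\|/8$. The remaining area is at least $\pi R^2/4-R^2/2\ge R^2/4$. On the wedge, at
least half of the interval between $a$ and $b$ lies in $[0,\infty)$. So on the remaining region,
\[
(\sigma(a)-\sigma(b))\sigma'(a)(a-b)\ge\alpha^2(a-b)^2/2\ge\alpha^2R^2\|\q\|^2/128 .
\]
The left side is nonnegative everywhere, and~\eqref{eq:unb} follows. For the consequence,
use~\eqref{eq:lip} if $\|\q\|\le4\lambda\sqrt\eps/\beta$, and~\eqref{eq:unb} otherwise.
\end{proof}

\section{Gradient Descent on the Empirical $L_2^2$-Loss}

\subsection{Sigmoidal Activations}

We return to the setting and notation of Section~\ref{sec:sig}. The algorithm is that
of~\cite{DKTZ22}.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1: Regularized Gradient Descent}\\[2pt]
\textbf{Input:} $N$ samples from $D$, step size $\eta$, number of iterations $T$.
\quad\textbf{Output:} $\w^{(T)}$.
\begin{enumerate}
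\item Clip each label $y$ to $\bar y\in[-M,M]$, and let
$\hF(\w)=\frac12\hE[(\sigma(\w\cdot\x)-\bar y)^2]$.
\item Set $\w^{(0)}=\mathbf 0$. For $0\le t<T$, set
$\w^{(t+1)}=\w^{(t)}-\eta\big(\nabla\hF(\w^{(t)})+\rho\w^{(t)}\big)$.
\end{enumerate}}}
\end{center}

\begin{theorem}[Learning Sigmoidal Activations]\label{thm:gd}
Let $\sigma$ be $(\tau,\mu,\xi)$-sigmoidal, let $D$ be $\eps$-corrupted and $(L,R)$-well-behaved, and
let $\rho=C\eps^3/\kappa^5$. For $\delta\in(0,1)$ there is
\[
N_0=\poly(1/\kappa)\,\widetilde O\Big(\frac{d+\log(1/\delta)}{\eps}\Big)
\]
with the following property. If $N\ge N_0$, $0<\eta\le\eps^2$, and $T\ge\poly(1/\kappa)/(\eta\eps^3)$,
then with probability at least $1-\delta$ the output of Algorithm~1 satisfies
$F(\w^{(T)})\le\poly(1/\kappa)\,\eps$.
\end{theorem}

In particular, the step size $\eta=c\eps^{2.5}$ of~\cite{DKTZ22} is allowed, with
$T=\poly(1/(\eps\kappa))$.

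\subsubsection*{Proof of Theorem~\ref{thm:gd}}

\paragraph{Passing to the Sample}
The only probabilistic step is to verify~\eqref{eq:three} for the empirical distribution.

\begin{lemma}[Gradient of the Empirical Loss]\label{lem:sample}
With probability at least $1-\delta$, every $\w$ with $r\le1/\eps$ satisfies~\eqref{eq:tests} with
$\hF$ in place of $F$, and also $\|\nabla\hF(\w)\|\lesssim1$.
\end{lemma}

\begin{proof}
Let $\bar\zeta=\bar y-\sigma(\bv\cdot\x)$, so that $|\bar\zeta|\le\min(|\zeta|,2M)$. Let
$\Lambda=(4/L)\log(8\pi N/L^3)$. For $N\ge N_0$, each of the following events has probability at least
$1-\delta/3$.

\smallskip
\emph{(i) $\hE[\bar\zeta^2]\le32\eps$.} This is the Chernoff bound for variables in $[0,4M^2]$ with
mean at most $16\eps$.

\smallskip
\emph{(ii) The conclusion of Fact~\ref{fact:vc} holds for the class of all sets
$\{|\w\cdot\x|\le t,\ |\p\cdot\x|\ge t'\}$, with $(1+\Lambda)^2\nu\le LR^2\eps/32$.} Each such set is
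a fixed Boolean combination of four halfspaces. By Sauer's lemma $\Pi\le(2N+1)^{4(d+1)}$, and so
$\nu=O(d\log N+\log(1/\delta))/N$.

\smallskip
\emph{(iii) $\Phi(\bu):=\hE[(|\bu\cdot\x|-\Lambda)_+]\le\eps/M$ for all $\|\bu\|\le1$.} For fixed
$\bu$ of norm $2$, the density bound gives
$\E[e^{L|\bu\cdot\x|/4}]\le L^{-1}\int_{\R^2}e^{-L\|\z\|/2}d\z=8\pi/L^3$. Hence
$\E[e^{L(|\bu\cdot\x|-\Lambda)_+/4}]\le1+1/N$. By independence and Markov's inequality,
$\Phi(\bu)>\eps/M$ with probability at most $e^{1-LN\eps/(4M)}$. Take a union bound over
$2\mathcal N$, where $\mathcal N$ is a $1/2$-net of the unit sphere with at most $5^d$ points. This
suffices, because $\Phi$ is convex and the convex hull of $2\mathcal N$ contains the unit ball.

\smallskip
Assume (i)--(iii), and let $r\le1/\eps$. Lemma~\ref{lem:planar} and (ii) give the first property
in~\eqref{eq:three} for $\hpr$. For the other two, take any $\bu$ with $\|\bu\|\le1$ and consider
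\[
Y=e^{-\mu|a|/2}\big(1+\min(|\bu\cdot\x|,\Lambda)\big)^2
=\int_0^1\!\!\int_0^{(1+\Lambda)^2}\ind\big\{e^{-\mu|a|/2}\ge t,\ (1+|\bu\cdot\x|)^2\ge t'\big\}\,dt'\,dt .
\]
Integrating (ii) and using Lemma~\ref{lem:planar}, we get $\hE[Y]\le2\E[Y]+(1+\Lambda)^2\nu=O(H/r)$.
Since $Z\le\min(Y,\sqrt Y)+(|\bu\cdot\x|-\Lambda)_+$ and $\eps\le1/r$, events (i) and (iii) yield
\[
\hE[Z]\le\hE[Y]+\eps=O(H/r),\qquad
\hE[|\bar\zeta|Z]\le\big(32\eps\,\hE[Y]\big)^{1/2}+2\eps=O\big(\sqrt{H\eps/r}\big).
\]
So the clipped sample satisfies~\eqref{eq:three}, and Section~\ref{sec:plain} applies to it unchanged.
Finally, $|\nabla\hF(\w)\cdot\bu|\le2M\xi\,\hE[Z]\lesssim1$ for every unit vector $\bu$.
\end{proof}

\paragraph{Following the Iterates}
Condition on the event of Lemma~\ref{lem:sample}. Write $\g=\nabla\hF(\w)+\rho\w$, and let
$\w'=\w-\eta\g$ be the next iterate. At every $\w$ with $r\le2r_0$, Proposition~\ref{prop:reg} applies
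to this $\g$, since its proof used only~\eqref{eq:tests}. At such points $\|\g\|\lesssim1$, so
$\eta\|\g\|$ and $\eta\|\g\|^2$ are both $\lesssim\eps^2$, and in particular at most $\eps$.

The set of near points is elongated in the radial direction, so Euclidean distance alone does not
control the last iterate. We first trap $\|\q\|$ and then trap $s$, using the same observation twice.

\begin{fact}[Trapping]\label{fact:trap}
Let $\ell\ge0$ and $h>0$. Suppose that nonnegative numbers $z_t$ satisfy $z_{t+1}\le z_t+\eps$ for all
$t$, and $z_{t+1}^2\le z_t^2-h$ whenever $z_t>\ell$. Then $z_t\le\ell+\eps$ for all $t\ge z_0^2/h$.
\end{fact}

Indeed, the sequence enters $[0,\ell]$ by time $z_0^2/h$, and it can increase only from within that
interval.

\medskip\noindent\emph{Step 1: every iterate has $r\le2r_0$.}
If $r\le r_0$, one step increases $r$ by at most $\eps$. If $r_0\le r\le2r_0$, then
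$\g\cdot\w\ge\sqrt{\eps/r}\ge\eps$, and so $\|\w'\|^2\le\|\w\|^2-2\eta\eps+\eta^2\|\g\|^2\le\|\w\|^2$.

\medskip\noindent\emph{Step 2: trapping $\|\q\|$.}
Let $\ell$ be the supremum of $\|\q\|$ over near points with $r\le2r_0$, or $0$ if there are none. An
iterate with $\|\q\|>\ell$ is not near, so $\g\cdot\q\ge\eps$ and $\|\w'-\bv\|^2\le\|\q\|^2-\eta\eps$.
By Fact~\ref{fact:trap}, all iterates from time $T_1=\lceil r_\bv^2/(\eta\eps)\rceil$ on satisfy
$\|\q\|\le\ell+\eps$.

To bound $\ell$, we use $|r-r_\bv|\le\|\q\|$ and the identity
\begin{equation}\label{eq:identity}
r_\bv^2-\|\q\|^2=(1-2\theta)r^2,
\end{equation}
which comes from expanding $\|\w-\q\|^2$. A near point with $r\le2r_0$ has
$\|\q\|\le rs\le K\sqrt\eps\,r^{3/2}\le Kr$, and hence $r_\bv\lesssim r$. By~\eqref{eq:identity} it also
has $r_\bv^2-\|\q\|^2\ge r^2/2$. Thus $r\le\sqrt2\,r_\bv$ and
$r_\bv-\|\q\|\ge r^2/(4r_\bv)\gtrsim r_\bv$. Since $r_\bv\ge1$ and $\eps$ is small, it follows that
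\[
\ell+\eps\lesssim\sqrt\eps\,r_\bv^{3/2}\qquad\text{and}\qquad r_\bv-(\ell+\eps)\gtrsim r_\bv .
\]
Using~\eqref{eq:identity} once more, we find that all iterates from time $T_1$ on satisfy
\begin{equation}\label{eq:late}
r_\bv\lesssim r\le2r_\bv,\qquad\theta\le1/2,\qquad
|\theta|\le\|\q\|/r\lesssim\sqrt{\eps r_\bv}\lesssim1 .
\end{equation}

\medskip\noindent\emph{Step 3: trapping $s$.}
Consider such an iterate, and let $s'=|\w'-\bv|_{\w'}$. Substituting the old minimizer $t=\theta$
in~\eqref{eq:norm} gives
\begin{equation}\label{eq:sstep}
\begin{aligned}
(s')^2&\le\theta^2+\|\q-\theta\w-\eta(1-\theta)\g\|^2\\
&=s^2-2\eta(1-\theta)\,\g\cdot(\q-\theta\w)+\eta^2(1-\theta)^2\|\g\|^2 .
\end{aligned}
\end{equation}
In particular, $s'\le s+\eta(1-\theta)\|\g\|\le s+\eps$.

Suppose that $s>K'\sqrt{\eps r_\bv}$, where $K'\ge2K$ is a sufficiently large $\poly(1/\kappa)$. Then
$\w$ is not near, so $\rho r^3\lesssim(\eps r)^3\le\sqrt{\eps r}\le m$. The second inequality
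in~\eqref{eq:tests} now gives $|\g\cdot\w|\lesssim m/r$. By~\eqref{eq:late},
$|\theta\,\g\cdot\w|\lesssim sm/(K'r)$, with an implied factor that does not depend on $K'$. For large
$K'$, Proposition~\ref{prop:reg} therefore yields
\[
\g\cdot(\q-\theta\w)\ \ge\ \frac{Asm}{8r}\ \ge\ \frac\eps2 .
\]
As $1/2\le1-\theta\lesssim1$, inequality~\eqref{eq:sstep} gives $(s')^2\le s^2-\eta\eps/4$.

At time $T_1$ we have $s\le\|\q\|\le r_\bv$. By Fact~\ref{fact:trap}, all iterates from time
$5T_1\lesssim1/(\eta\eps^3)$ on satisfy $s\le K'\sqrt{\eps r_\bv}+\eps\lesssim\sqrt{\eps r}$. They also
have $\theta\le1/2$, so Lemma~\ref{lem:target} gives $F(\w)\lesssim\eps$. This proves
Theorem~\ref{thm:gd}. \qed

\subsection{Unbounded Activations}\label{sec:unb-gd}

As in~\cite{DKTZ22}, the algorithm starts at $\w^{(0)}=\mathbf 0$ and sets
$\w^{(t+1)}=\w^{(t)}-\eta\g^{(t)}$, where $\g^{(t)}$ estimates $\nabla F(\w^{(t)})$ from fresh samples.

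\begin{theorem}[Learning Unbounded Activations]\label{thm:unb-gd}
In the setting of Section~\ref{sec:unb}, take $\eta=\beta/(18\lambda^4)$ and
$T=\lceil4\log(2+W/\sqrt\eps)/(\eta\beta)\rceil$. With $\poly(\lambda/\beta)\,d\log(2T/\delta)$ samples
per iteration, the algorithm satisfies, with probability at least $1-\delta$,
\[
F(\w^{(T)})=O\Big(\frac{(\lambda/\alpha)^4}{L^2R^8}\Big)\,\eps .
\]
\end{theorem}

This approximation factor is the one in~\cite[Theorem~4.1]{DKTZ22}. The algorithmic statement in that
paper displays $1/(LR^4)$ in place of $1/(L^2R^8)$, but its proof concludes with $\poly(1/(LR))$. We
recover the latter bound.

\subsubsection*{Proof of Theorem~\ref{thm:unb-gd}}

\paragraph{Estimating the Gradient}
Fix $\w$, and let $f=\sqrt{2F(\w)}$ and $h=\beta f/(24\lambda)$. Consider the random vector
$X=(\sigma(a)-y)\sigma'(a)\,\x\,\ind\{\|\x\|^2\le Jd\}$. It satisfies
$\E\|X\|^2\le Jd\lambda^2f^2$. Markov's inequality gives $\pr[\|\x\|^2>Jd]\le1/J$, so by H\"older's
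inequality,
\[
\|\E[X]-\nabla F(\w)\|\le\lambda fJ^{-1/4}\sup_{\|\bu\|=1}\big(\E[(\bu\cdot\x)^4]\big)^{1/4}
\le\lambda fJ^{-1/4}\poly(1/L).
\]
Choose $J$ and then $n/d$ to be large enough $\poly(\lambda/\beta)$. By Chebyshev's inequality, the mean
of $n$ copies of $X$ is within $h$ of $\nabla F(\w)$ with probability at least $0.9$.

We boost this by the standard median method~\cite{NY83,HS16}. Form $O(\log(2T/\delta))$ independent
means. With probability at least $1-\delta/T$, more than half are within $h$ of $\nabla F(\w)$. Let
$\g$ be the mean about which the smallest ball contains more than half of the means. That ball has
radius at most $2h$ and contains an accurate mean. Hence $\|\g-\nabla F(\w)\|\le3h$. By a union bound,
this holds in all $T$ iterations with probability at least $1-\delta$.

\paragraph{Following the Iterates}
Let $\Delta=8\lambda\sqrt\eps/\beta$ and $z=\max(\|\q\|,\Delta)$. By~\eqref{eq:lip}, $f\le2\lambda z$.
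So $\|\g-\nabla F(\w)\|\le\beta z/4$ and $\|\g\|\le\lambda f+\beta z/4\le3\lambda^2z$. In particular,
$\q'=\q-\eta\g$ always satisfies $\|\q'\|\le2z$. If $\|\q\|\ge\Delta$ and~\eqref{eq:unb} holds, then
$\g\cdot\q\ge\beta\|\q\|^2/2$, and the step contracts:
\[
\|\q'\|^2\le(1-\eta\beta+9\eta^2\lambda^4)\|\q\|^2=(1-\eta\beta/2)\|\q\|^2 .
\]
Theorem~\ref{thm:unb} provides~\eqref{eq:unb} when $\|\q\|\le\|\ws\|$, since then $\w\cdot\ws\ge0$. It
also does so when $\|\q\|\ge2\|\ws\|$, since then $\|\w\|\ge\|\ws\|$.

If $\|\ws\|\ge2\Delta$, induction gives
$\|\w^{(t)}-\ws\|\le\max\big(2\Delta,(1-\eta\beta/2)^{t/2}\|\ws\|\big)\le\|\ws\|$. If
$\|\ws\|<2\Delta$, every step with $\|\q\|\ge4\Delta$ contracts, so $\|\q\|\le8\Delta$ throughout. In
both cases $\|\w^{(T)}-\ws\|\le8\Delta$, and~\eqref{eq:lip} completes the proof. \qed

\end{document}
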